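# Derivation of the Nonlinear Feedback Particle Filter from Duality: Uniqueness and Exactness for Line Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Taghvaei and Mehta obtained the linear feedback particle filter (FPF) as one of many solutions of a minimum variance problem, and asked whether the nonlinear FPF has a similar derivation. This paper gives one for smooth, asymptotically linear models with non-Gaussian priors. The particle is asked to estimate line integrals along the hidden path, in addition to functions of the current state. All of these errors can be minimized at once, and doing so determines the feedback law. The drift is that of the FPF, and the gain is an explicit integral of a backward dual process. The optimal filter is exact. Moreover, its causal trajectories reproduce the smoothed estimates of the line integrals, which the linear FPF can fail to do even for a linear Gaussian model. The same holds along the homotopy of stochastic filters. The FPF with the usual Poisson gain is shown to be the unique solution of a related minimum energy control problem.

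## I. Introduction

The Kalman filter can be derived by posing a minimum variance problem and solving it with a dual process that runs backward in time [1, Ch. 7]. An attraction of this argument is that the gain and the feedback structure are both outputs of the optimization.

Kim, Taghvaei and Mehta [2] carried the argument over to particle filters. For the linear Gaussian model, they minimized the errors in estimating a linear and a quadratic function of the state. They found the linear FPF, and a two-parameter homotopy of exact filters, among the minimizers. Their theorem has two limitations: it concerns linear Gaussian models only, and the minimizer is not unique in dimension greater than one. The nonlinear derivation was left open. Kim's recent discrete-time version [3] has the same two limitations and again lists the nonlinear case as open.

Minimum variance duality has since been extended to nonlinear filtering in [4], [5]. That theory yields the equation for the posterior, but not a control law for particles. The nonlinear FPF itself was obtained in [6]–[8] by variational arguments that match the law of the particle to the posterior. Such matching leaves both the gain and the drift free up to weighted divergence-free fields [9]. For linear Gaussian models, selection criteria based on transport and related costs are given in [10], [11]. In general the transport criterion selects a filter other than the FPF.

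The idea of this paper is to enlarge the set of objectives. A function of the current state is the line integral of a gradient field along the path. The freedom just described is what gradient fields cannot detect, and it disappears once other vector fields are admitted. There are three results.

1. The enlarged minimum variance problem is solved for nonlinear non-Gaussian models. Its deterministic feedback solution is an FPF with an explicit gain, and it is unique wherever line integrals are tested (Theorem 1).
2. All optimal stochastic filters are characterized. They include the nonlinear form of the homotopy of [2] (Theorem 2).
3. The FPF with the Poisson gain is the unique solution of a minimum energy problem. For linear Gaussian models this recovers the filters of [2], now with uniqueness among nonlinear feedback laws (Theorem 3).

Several ingredients are borrowed. The dual equation is Pardoux's backward Zakai equation [12], in Clark's pathwise form [13]. Describing a diffusion by its mean current is due to Nelson [14]; see [15] for stochastic currents. Solving a divergence equation by averaging over paths is familiar from Bogovskiĭ's formula [16] and from optimal transport [17, Ch. 4]. The minimum energy property of gradient gains is known [7], [18]. Existence of the particle process rests on the superposition theorem of [19].

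Sec. II introduces the model and the FPF, and Sec. III sets up the dual process and the optimization problem. Deterministic filters are treated in Sec. IV and stochastic filters in Sec. V. Proofs are collected in the Appendix.

## II. Preliminaries and background

On a fixed interval $[0,T]$, consider

$$
dX_t=a_t(X_t)\,dt+\sigma_t\,dB_t,\qquad dZ_t=h_t(X_t)\,dt+dW_t,\tag{1}
$$

with $X_t\in\mathbb R^d$, $Z_t\in\mathbb R^m$ and $Z_0=0$. The initial state $X_0\sim p_0$ and the standard Wiener processes $B,W$ are independent. The matrix $Q_t=\sigma_t\sigma_t^\top$ may be singular. The generator is $\mathcal A_t=a_t\cdot\nabla+\frac12Q_t:\nabla^2$.

Let $\mathcal Z_t$ be the observation filtration and $p_t$ the posterior density. Write $\pi_t(f)=\int fp_t\,dx$ and $\hat h_t=\pi_t(h_t)$. The innovation $I_t=Z_t-\int_0^t\hat h_s\,ds$ is a Wiener process.

A smooth function of $x$ is called *moderate* if it and each of its derivatives are $O(e^{\epsilon|x|^2})$ for every $\epsilon>0$. For random, time-dependent functions, the bounds must hold uniformly in time for almost every observation path. Sums, products and derivatives of moderate functions are moderate. Two assumptions are made throughout.

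**(A1)** $a_t(x)=A_tx+\alpha(x)$ and $h_t(x)=C_tx+\eta(x)$, with $A_t,C_t,\sigma_t$ continuous in $t$. The functions $\alpha,\eta$ are smooth, have bounded derivatives of every positive order, and are $o(|x|)$ at infinity.

**(A2)** $p_0(x)=r_0(x)\exp(-\frac12x^\top\Sigma_0^{-1}x)$, where $\Sigma_0\succ0$ and both $r_0$ and $1/r_0$ are moderate.

Thus the drift and the sensor may have arbitrary smooth nonlinearities on any bounded set, and the prior may be multimodal. The model of [2] is the case $\alpha=\eta=0$ with Gaussian $p_0$, after normalizing the observation noise. Define $V_t(x)=\frac12x^\top\Sigma_t^{-1}x$, where

$$
\dot\Sigma_t=A_t\Sigma_t+\Sigma_tA_t^\top+Q_t-\Sigma_tC_t^\top C_t\Sigma_t.\tag{2}
$$

In the nonlinear case $\Sigma_t$ describes only the tails of $p_t$ (Lemma 1 in the Appendix).

A $\mathcal Z$-progressive field $F_t(x)$ is *regular* if $e^{-\kappa V_t}F_t$ is moderate for some constant $\kappa\in[0,\frac12)$. A *gain* is a regular $d\times m$ field $K$ whose columns satisfy

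$$
\nabla\cdot(p_tK_t^j)=-(h_t^j-\hat h_t^j)\,p_t.\tag{3}
$$

**Feedback particle filter.** Given a gain and real numbers $\gamma_1,\gamma_2$, consider the Itô equation

$$
\begin{aligned}
d\bar X_t={}&a_t\,dt+\gamma_1\sigma_t\,d\bar B_t-\frac{1-\gamma_1^2}{2}Q_t\nabla\log p_t\,dt+\frac{1+\gamma_2^2}{2}\sum_j(K_t^j\cdot\nabla)K_t^j\,dt\\
&+K_t\Big(dZ_t-\frac{(1+\gamma_2^2)h_t+(1-\gamma_2^2)\hat h_t}{2}\,dt+\gamma_2\,d\bar W_t\Big).
\end{aligned}\tag{4}
$$

All fields are evaluated at $\bar X_t$, and $(\bar X_0,\bar B,\bar W)$ is an independent copy of $(X_0,B,W)$. The *Poisson gain* is the gradient solution $K^j=\nabla\phi^j$ of (3). With it, $(\gamma_1,\gamma_2)=(1,0)$ is the FPF of [6], [7], and $(1,1)$ is the variant in [20, Lemma 4.5].

By (3), $p^{-1}\nabla\cdot(pKK^\top)=\sum_j(K^j\cdot\nabla)K^j-K(h-\hat h)$. After merging the two noises, (4) is therefore the case $v=(\gamma_1\sigma,\gamma_2K)$ of

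$$
d\bar X_t=\Big(a_t+\frac{\nabla\cdot\big(p_t(K_tK_t^\top+v_tv_t^\top-Q_t)\big)}{2p_t}\Big)dt+K_t\,dI_t+v_t\,d\bar B_t,\qquad \bar X_0\sim p_0.\tag{5}
$$

A filter is *exact* if $\bar X_t$ has conditional density $p_t$ given $\mathcal Z_t$, for every $t$. The familiar exactness of the FPF is needed in the following form.

**Proposition 1.** *For every gain $K$ and regular matrix field $v$, equation (5) has a unique strong solution on $[0,T]$. The solution is exact.*

## III. Duality

### A. The linear Gaussian problem

In [2], the estimator is linear in the observations, a sample of the prior, and simulated noises. Its first two conditional moments are required to be minimum variance estimates of $\lambda^\top X_T$ and $(\lambda^\top X_T)^2$, for a given $\lambda\in\mathbb R^d$. The first requirement gives the Kalman mean. The second gives one scalar equation for the remaining parameters, which is the source of the non-uniqueness.

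### B. Duality for the nonlinear particle filter

**Estimators.** An *admissible filter* is a process

$$
d\bar X_t=u_t\,dt+k_t\,dZ_t+v_t\,d\bar B_t.\tag{6}
$$

The initial state $\bar X_0$, of arbitrary law, and the finite-dimensional Wiener process $\bar B$ are independent of each other and of $(X_0,B,W)$. The controls are progressive for the filtration generated by $(Z,\bar X_0,\bar B)$, and

$$
\int_0^T\bar{\mathsf E}\big[|u_t|+|k_t|^2+|v_t|^2\big]dt<\infty\quad\text{a.s.}
$$

Here $\bar{\mathsf E}$ integrates over $(\bar X_0,\bar B)$ with $Z$ fixed, so it is the mean-field ensemble average. Matrix norms are Frobenius norms. Put

$$
b_t=u_t+k_t\hat h_t,\qquad D_t=k_tk_t^\top+v_tv_t^\top .
$$

A *feedback filter* is an admissible filter whose controls are $\mathcal Z$-progressive Borel fields evaluated at $\bar X_t$. It is *deterministic* if $v=0$.

**Quantities to be estimated.** Fix a probability density $\nu\in C_c^\infty(\mathbb R^d)$. For a smooth vector field $\omega$ and a continuous semimartingale $\xi$, define

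$$
L_t^\omega(\xi)=G\omega(\xi_0)+\int_0^t\omega(\xi_s)^\top\circ d\xi_s,\tag{7}
$$

$$
G\omega(x)=\int\!\!\int_0^1\omega\big(x'+s(x-x')\big)\cdot(x-x')\,ds\;\nu(x')\,dx'.
$$

This is the Stratonovich line integral along the path, preceded by a straight segment from a reference point drawn from $\nu$. For a gradient field, $L_t^{\nabla f}(\xi)=f(\xi_t)-\int f\nu\,dx$. Other fields give quantities such as swept area, circulation and work.

The adjoint of $G$, characterized by $\int g\,G\omega\,dx=\int\omega\cdot G^\dagger g\,dx$, is Bogovskiĭ's operator

$$
G^\dagger g(z)=\int_0^1\!\!\int w\,g\big(z+(1-s)w\big)\,\nu(z-sw)\,dw\,ds .
$$

Taking $\omega=\nabla f$ shows that $\nabla\cdot G^\dagger g=-g$ whenever $\int g\,dx=0$.

**Dual process.** Let $\rho_t$ be the unnormalized (Zakai) density, and set

$$
H_s(x)=\int_0^sh_\tau(x)^\top dZ_\tau=x^\top\!\int_0^sC_\tau^\top dZ_\tau+\eta(x)^\top Z_s .
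$$

For moderate $g$, let $y_s=\Phi(s;t)g$ be the moderate solution of the backward equation

$$
-\partial_s\big(e^{H_s}y_s\big)=e^{H_s}\big(\mathcal A_s-\tfrac12|h_s|^2\big)y_s,\qquad 0\le s\le t,\qquad y_t=g.\tag{8}
$$

With $y_s=\Phi(s;t)(h_t^j-\hat h_t^j)$, define the $j$th column of a field $K_t^\star$ by

$$
\boxed{\;K_t^{\star j}=\frac1{\rho_t}\Big(G^\dagger(p_0y_0)+\int_0^t\Big[\rho_sy_s\,a_s+\tfrac12Q_s\big(\rho_s\nabla y_s-y_s\nabla\rho_s\big)\Big]ds\Big).\;}\tag{9}
$$

The integrand is the flux that transports the duality pairing $\rho_sy_s$. Formula (9) uses only observations up to time $t$, and it involves no Poisson equation.

Denote the particle estimate and the best possible estimate by

$$
\bar S_t^\omega=\bar{\mathsf E}[L_t^\omega(\bar X)],\qquad \hat S_t^\omega=\mathsf E[L_t^\omega(X)\mid\mathcal Z_t].
$$

**Proposition 2 (duality).** *Let $\omega\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Then*

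$$
\operatorname{cov}\big(L_t^\omega(X),h_t(X_t)\mid\mathcal Z_t\big)=\pi_t(K_t^{\star\top}\omega).\tag{10}
$$

*For every admissible filter,*

$$
\bar S_t^\omega-\hat S_t^\omega=\bar{\mathsf E}[G\omega(\bar X_0)]-\pi_0(G\omega)+\int_0^t\delta_s(\omega)\,ds+\int_0^t\varepsilon_s(\omega)^\top dI_s,\tag{11}
$$

*where*

$$
\begin{aligned}
\delta_s(\omega)&=\bar{\mathsf E}\big[b_s\cdot\omega(\bar X_s)+\tfrac12D_s:\nabla\omega(\bar X_s)\big]-\pi_s\big(a_s\cdot\omega+\tfrac12Q_s:\nabla\omega\big),\\
\varepsilon_s(\omega)&=\bar{\mathsf E}\big[k_s^\top\omega(\bar X_s)\big]-\pi_s(K_s^{\star\top}\omega).
\end{aligned}
$$

*Identity (10), and identity (11) for the filters (5), also hold when $\omega$ and its derivatives have polynomial growth.*

### C. Optimization problem

Let $\mathsf O\subset\mathbb R^d$ be the open region in which line integrals are tested, and put

$$
\mathcal W=\{\nabla f+\omega_0:\ f\in C_c^\infty(\mathbb R^d),\ \omega_0\in C_c^\infty(\mathsf O;\mathbb R^d)\}.
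$$

The multi-objective problem is

$$
\min_{\text{admissible }\bar X}\ \Big(\mathsf E\big|\bar S_t^\omega-L_t^\omega(X)\big|^2\Big)_{\omega\in\mathcal W,\ 0\le t\le T}.\tag{12}
$$

A filter is *optimal* if it minimizes every component simultaneously.

In what follows, **$\mathsf O$ is any open ball. The choice $\mathsf O=\mathbb R^d$ is also allowed if $d=1$, or if**

$$
\Sigma_s\prec2\Sigma_t\qquad\text{for all }0\le s\le t\le T.\tag{13}
$$

Condition (13) holds when the solution of (2) is stationary or nondecreasing. It also holds for every model when $T$ is small. It places no restriction on $\alpha$, $\eta$ or $r_0$.

## IV. Deterministic particle filter via duality

**Theorem 1.** *Consider problem (12) under (A1)–(A2).*

*(i) There is a gain $K$ that equals $K^\star$ on $\mathsf O$. For any such gain, the deterministic FPF*

$$
d\bar X_t=\Big(a_t-\tfrac12Q_t\nabla\log p_t+\tfrac12\sum_j(K_t^j\cdot\nabla)K_t^j\Big)dt+K_t\Big(dZ_t-\frac{h_t+\hat h_t}{2}\,dt\Big),\tag{14}
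$$

*with $\bar X_0\sim p_0$, is optimal.*

*(ii) This filter is exact. Moreover, for all $\omega\in\mathcal W$ and $t\le T$,*

$$
\mathsf E\big[L_t^\omega(\bar X)\mid\mathcal Z_t\big]=\mathsf E\big[L_t^\omega(X)\mid\mathcal Z_t\big].\tag{15}
$$

*(iii) Every optimal deterministic feedback filter has $\bar X_0\sim p_0$, and its coefficients agree with those of (14) almost everywhere on $[0,T]\times\mathsf O$, almost surely. For $\mathsf O=\mathbb R^d$, (14) is the only optimal deterministic feedback filter.*

Both objectives of [2] are minimized by exactness. Identity (15) says more. Its right side is a smoothing estimate, because each new observation changes the conditional law of the whole past. The particle attains this estimate without weights and without revising its past trajectory.

**Example (strict improvement for a linear Gaussian model).** Take $d=m=2$, $a=0$, $h(x)=x$, $\sigma=\mathrm{Id}$, $p_0=\mathcal N(0,\mathrm{Id})$, and $\nu$ of mean zero. Then $\Sigma_t=\mathrm{Id}$, so $\mathsf O=\mathbb R^2$ is allowed. Let $\omega(x)=Mx$, with $M$ the rotation by $\pi/2$, so that $L_t^\omega$ is twice the swept area. The deterministic linear FPF of [2] has excess mean-squared error

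$$
\mathsf E|\bar S_t^\omega-\hat S_t^\omega|^2=t-\tfrac12(1-e^{-2t}).\tag{16}
$$

For the filter (14), the excess is zero. See Appendix F.

**Remark 1.** Other simple path functionals cannot in general be added to (12). Let $F_t(\xi)=g_0(\xi_0)+\int_0^tg(\xi_s)\,ds$, with $g_0,g$ bounded. The process $\bar{\mathsf E}F_t(\bar X)$ has finite variation. By (21) below, $\mathsf E[F_t(X)\mid\mathcal Z_t]$ has martingale integrand $\operatorname{cov}(F_t(X),h_t(X_t)\mid\mathcal Z_t)$. The two can agree only if this covariance vanishes. This is also why (7) has an initial segment: asking for both $f(X_t)$ and $\int\nabla f^\top\circ dX$ would amount to asking for $f(X_0)$.

## V. Stochastic particle filter via duality

For an exact admissible filter, write $\langle k_t\rangle(x)=\bar{\mathsf E}[k_t\mid\bar X_t=x]$, and likewise for $b_t$ and $D_t$.

**Theorem 2.** *Consider problem (12) under (A1)–(A2).*

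*(i) An admissible filter is optimal if and only if it satisfies (15). This happens if and only if it is exact and, for almost every time and observation path,*

$$
\langle k_t\rangle=K_t^\star,\qquad p_t\langle b_t\rangle=p_ta_t+\tfrac12\nabla\cdot\big(p_t(\langle D_t\rangle-Q_t)\big)\tag{17}
$$

*as distributions on $\mathsf O$.*

*(ii) If $K$ is a gain equal to $K^\star$ on $\mathsf O$, then (5) is optimal for every regular $v$. In particular, (4) is optimal for all $\gamma_1,\gamma_2$.*

*(iii) Every optimal feedback filter with $v=(\gamma_1\sigma,\gamma_2k)$ has the coefficients of (4), with $K=K^\star$, almost everywhere on $\mathsf O$.*

The gain $K^\star$ depends on $\nu$ and on the history of the posterior. The Poisson gain depends on the current posterior only. It appears when line integrals are merely required to be estimated without bias, and the remaining freedom is used to save control energy.

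Call a filter *unbiased* if $\bar S^\omega-\hat S^\omega$ is a local martingale for every $\omega\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Up to localization, this means that the line integrals of $\bar X$ and $X$ over $[s,t]$ have the same mean given $\mathcal Z_s$. The notion involves neither $\nu$ nor $\mathsf O$.

**Theorem 3.** *Assume (A1)–(A2) and fix $\gamma_1,\gamma_2$. Among feedback filters with $v=(\gamma_1\sigma,\gamma_2k)$, consider*

$$
\min\int_0^T\bar{\mathsf E}|k_t|^2\,dt\quad\text{subject to: $\bar X$ is unbiased, and $\bar X_T$ has density $p_T$ given $\mathcal Z_T$.}\tag{18}
$$

*The Poisson gain exists and is moderate. With this gain, the FPF (4) is feasible and has the least cost for almost every observation path. No other feasible filter has this property.*

**Remark 2.** For the linear Gaussian model with Kalman mean $m_t$, the Poisson gain is $\Sigma_tC_t^\top$ and $\nabla\log p_t=-\Sigma_t^{-1}(x-m_t)$. Equation (4) is then the homotopy of [2, Prop. 3], whose solution gives the estimators of [2, Thms. 1 and 2]. Theorem 3 thus identifies what distinguishes the particular minimizer chosen there. It does not require (13).

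## VI. Conclusion and directions for future work

Adding line integrals to the objectives extends the duality derivation of the FPF to nonlinear non-Gaussian models. It also determines the feedback law and gives a stronger form of exactness.

Three questions are not settled here. The first is whether (12) can be solved on all of $\mathbb R^d$ without (13), which is used only to control the tails of $K^\star$. The second is the extension to state-dependent noise and to models that are not asymptotically linear. The third is the approximation of (9) by finitely many interacting particles. As in [2], the results above concern the mean-field filter.

## Appendix

Constants may depend on the observation path, but not on time.

### A. Estimates for the posterior and the dual process

**Lemma 1.** *The following hold for almost every observation path.*

*(a) The functions $e^{V_t}\rho_t$ and $e^{V_t}p_t$, and their reciprocals, are moderate.*

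*(b) For moderate $g$, equation (8) has a unique moderate solution. Its bounds are uniform in $s\le t\le T$, and in $g$ ranging over a moderate family.*

*(c) If $e^{V_t}g$ is moderate, so is $e^{V_t}G^\dagger g$.*

**Step 1: pathwise Bayes formula.** By (A1), $\nabla H$ and all its derivatives are bounded. Define

$$
\tilde a=a-Q\nabla H,\qquad c=-\mathcal AH+\tfrac12|\sigma^\top\nabla H|^2-\tfrac12|h|^2,\qquad \mathcal L=\tfrac12Q:\nabla^2+\tilde a\cdot\nabla+c .
$$

For $\psi=e^Hy$, equation (8) reads $\partial_s\psi+\mathcal L\psi=0$. The product rule gives

$$
\int_0^th_s(X_s)^\top dZ_s=H_t(X_t)-\int_0^t\mathcal A_sH_s(X_s)\,ds-\int_0^t\nabla H_s(X_s)^\top\sigma_s\,dB_s .
$$

Insert this in the Kallianpur–Striebel formula and apply Girsanov's theorem with $Z$ fixed. For an integrable functional $F$ of the signal up to time $t$,

$$
\mathsf E[F\mid\mathcal Z_t]=\frac1{N_t}\,\mathsf E^Z\Big[F\exp\Big(H_t(X_t)+\int_0^tc_s(X_s)\,ds\Big)\Big],\qquad N_t=\int\rho_t\,dx .\tag{19}
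$$

Under $\mathsf P^Z$, the signal starts from $p_0$ and has drift $\tilde a$ and diffusion coefficient $\sigma$.

**Step 2: a Feynman–Kac bound.** This step uses only the following properties. The coefficients and their spatial derivatives are continuous. The drift has bounded derivatives of every positive order. The potential is moderate and satisfies $c\le\epsilon|x|^2+C_\epsilon$ for every $\epsilon>0$.

Let $d\xi_\tau=\tilde a_\tau(\xi_\tau)d\tau+\sigma_\tau dB_\tau$ with $\xi_s=x$. For moderate $\tilde g$, put

$$
\psi_s(x)=\mathsf E\Big[\tilde g(\xi_t)\exp\int_s^tc_\tau(\xi_\tau)\,d\tau\Big].\tag{20}
$$

Since the noise is additive, the $x$-derivatives of $\xi$ of positive order are bounded by constants. Gronwall's inequality gives $\sup|\xi|\le C(1+|x|+\Xi)$, where $\Xi=\sup_\tau|\int_0^\tau\sigma\,dB|$ has Gaussian tails. Each $x$-derivative of the integrand in (20) is therefore at most $C_\epsilon e^{\epsilon(|x|^2+\Xi^2)}$.

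Differentiation under the expectation shows that $\psi$ is moderate, with spatial derivatives continuous in $(s,t,x)$. The Markov property and Itô's formula give $\partial_s\psi+\mathcal L\psi=0$. Conversely, Itô's formula represents any moderate solution by (20). Taking $\tilde g=e^{H_t}g$ proves (b).

Suppose in addition that $\tilde g>0$, that $1/\tilde g$ is moderate, and that $|c|\le\epsilon|x|^2+C_\epsilon$ for every $\epsilon$. Restrict (20) to an event $\{\Xi\le R\}$ of positive probability. This gives $\psi\ge C_\epsilon^{-1}e^{-\epsilon|x|^2}$, so $1/\psi$ is moderate too.

**Step 3: the forward density.** Write $P=\Sigma^{-1}$. The substitution $q=e^{-V}r$ turns the adjoint equation $\partial_tq=\mathcal L^*q$ into

$$
\partial_tr=\tfrac12Q:\nabla^2r-(\tilde a+QPx)\cdot\nabla r+\check c\,r,
$$

$$
\check c=\tfrac12x^\top(\dot P+PQP)x+\tilde a\cdot Px+c-\tfrac12\operatorname{tr}(QP)-\nabla\cdot\tilde a .
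$$

By (2), $\dot P+PQP+PA+A^\top P-C^\top C=0$. The quadratic terms of $\check c$ therefore cancel, and (A1) gives $\check c=o(|x|^2)$ uniformly in time. Step 2, with time reversed, provides a solution $r$ starting from $r_0$, with $r$ and $1/r$ moderate.

For $\psi$ as in (20), integration by parts shows that $\int q_s\psi_s\,dx$ is constant in $s$. Hence

$$
\int q_t\tilde g\,dx=\mathsf E^Z\Big[\tilde g(X_t)\exp\int_0^tc_s(X_s)\,ds\Big].
$$

By (19), $\rho_t=e^{H_t}q_t$. The functions $e^{\pm H}$ are moderate, and $N_t$ is positive and continuous. This proves (a).

**Step 4: the operator $G^\dagger$.** The function $e^Vg$ is moderate exactly when every derivative of $g$ is $O(e^{-(1-\epsilon)V})$ for every $\epsilon>0$. The density $\nu$ has this property. Put $x=z+(1-s)w$ and $x'=z-sw$. Then $z=sx+(1-s)x'$ and $w=x-x'$, so

$$
V(x)+V(x')\ge\max\{V(z),\tfrac12V(w)\}\ge(1-\epsilon)V(z)+\tfrac\epsilon2V(w).
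$$

Differentiating under the integral that defines $G^\dagger g$ proves (c). ∎

The innovation theorem [21, Thm. 8.1] is also used below. Let $F_t=F_0+\int_0^t\ell_s\,ds+M_t$, where $M$ is a square-integrable martingale orthogonal to $W$, $\sup_t\mathsf EF_t^2<\infty$, and $\mathsf E\int_0^T\ell_s^2\,ds<\infty$. Then

$$
\mathsf E[F_t\mid\mathcal Z_t]=\mathsf EF_0+\int_0^t\mathsf E[\ell_s\mid\mathcal Z_s]\,ds+\int_0^t\operatorname{cov}\big(F_s,h_s(X_s)\mid\mathcal Z_s\big)^\top dI_s .\tag{21}
$$

### B. Proof of Proposition 1

The superposition theorem [19, Thm. 1.3] states the following. Let $I$ be a Wiener process for a filtration $\mathcal G$, with $\mathcal G_T$ countably generated. Let $b,K,v$ be progressive fields and put $D=KK^\top+vv^\top$. Suppose that a continuous, adapted, probability-valued process $\mu$ satisfies

$$
d\mu_t(f)=\mu_t\big(b_t\cdot\nabla f+\tfrac12D_t:\nabla^2f\big)dt+\mu_t(K_t^\top\nabla f)^\top dI_t,\qquad f\in C_c^\infty,\tag{22}
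$$

and that $\mathsf E\int_0^T\mu_t(|b_t|^\beta+|D_t|^\beta)\,dt<\infty$ for some $\beta>1$. Then an extension of the space, on which $I$ remains a Wiener process, carries a Wiener process $B'$ independent of $\mathcal G_T$ and a solution of

$$
d\xi=b\,dt+K\,dI+(vv^\top)^{1/2}dB',\qquad \operatorname{Law}(\xi_t\mid\mathcal G_T)=\mu_t .
$$

Moreover, $\mathcal F_t^\xi$ and $\mathcal F_T^{B'}\vee\mathcal G_T$ are conditionally independent given $\mathcal F_t^{B'}\vee\mathcal G_t$. The theorem is stated for $m=d$, and the general case follows by adding dummy coordinates.

**Step 1: the hypotheses.** Let $b$ be the drift in (5). Integration by parts gives, for $\omega\in C_c^\infty(\mathbb R^d;\mathbb R^d)$,

$$
\pi_t\big(b_t\cdot\omega+\tfrac12D_t:\nabla\omega\big)=\pi_t\big(a_t\cdot\omega+\tfrac12Q_t:\nabla\omega\big).\tag{23}
$$

By (23) and (3), equation (22) for $\mu=\pi$ is just (21) for $F_t=f(X_t)$.

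Regularity and Lemma 1(a) give $|b|+|D|\le C_\epsilon e^{2\kappa V_t+\epsilon|x|^2}$. Choose $\beta>1$ with $2\kappa\beta<1$. Then

$$
\Lambda_t=\int_0^t\pi_s(|b_s|^\beta+|D_s|^\beta)\,ds
$$

is almost surely finite. Let $\tau_n=\inf\{t:\Lambda_t\ge n\}\wedge T$. The theorem applies to the observation filtration and $\mu_t=\pi_{t\wedge\tau_n}$, with the coefficients set to zero after $\tau_n$.

**Step 2: the strong solution.** Let $v=(vv^\top)^{1/2}U$ be the polar decomposition, evaluated along $\xi$. With a further independent Wiener process $B''$, set

$$
d\bar B=U^\top dB'+(\mathrm{Id}-U^\top U)\,dB''.
$$

Then $v\,d\bar B=(vv^\top)^{1/2}dB'$. By the conditional independence above, $B'$ is a Wiener process for $\mathcal F_t^\xi\vee\mathcal F_t^{B'}\vee\mathcal Z_T$. Lévy's theorem then shows that $\bar B$ is a Wiener process independent of $(Z,\xi_0)$. Also, $\xi_0\sim p_0$ is independent of $Z$, since its conditional law is deterministic. Thus $\xi$ solves (5) up to $\tau_n$, with inputs that have the required joint law.

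The coefficients of (5) are locally Lipschitz in $x$, uniformly in $t$. Hence (5) has a pathwise unique maximal strong solution, which must coincide with $\xi$ up to $\tau_n$. Almost surely $\tau_n=T$ for large $n$, so this solution does not explode and is exact. It is also admissible, because $\Lambda_T<\infty$ and $\hat h$ is pathwise bounded. ∎

### C. Proof of Proposition 2

**Step 1: the covariance.** Let $\omega$ and its derivatives have polynomial growth, and write $L_s=L_s^\omega(X)$. Take $y$ as in (9), and put

$$
\psi=e^Hy,\qquad \mathcal E_s=\exp\int_0^sc_\tau(X_\tau)\,d\tau,\qquad Y_s=\mathcal E_s\psi_s(X_s).
$$

Under $\mathsf P^Z$, with driving Wiener process $\tilde B$, the dual equation gives

$$
dY=\mathcal E\,\nabla\psi^\top\sigma\,d\tilde B,\qquad dL=\big(\tilde a\cdot\omega+\tfrac12Q:\nabla\omega\big)ds+\omega^\top\sigma\,d\tilde B .
$$

All terms have finite moments of every order, because $\sup_s|X_s|$ has Gaussian tails. The product rule and Step 3 of Lemma 1 yield

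$$
\mathsf E^Z[L_tY_t]=\int p_0y_0\,G\omega\,dx+\int_0^t\!\!\int q\,\Big(\psi\,\tilde a\cdot\omega+\tfrac12\psi\,Q:\nabla\omega+\omega\cdot Q\nabla\psi\Big)dx\,ds .
$$

Integrate the term containing $\nabla\omega$ by parts. Since $q\psi=\rho y$ and $q\nabla\psi=\rho\nabla y+\rho y\nabla H$, the coefficient of $\omega$ in the double integral is

$$
\rho y\,(a-Q\nabla H)-\tfrac12Q\nabla(\rho y)+Q(\rho\nabla y+\rho y\nabla H)=\rho y\,a+\tfrac12Q(\rho\nabla y-y\nabla\rho).
$$

Therefore $\mathsf E^Z[L_tY_t]=\int\rho_tK_t^{\star j}\cdot\omega\,dx$. By (19), the left side equals $N_t\,\mathsf E[L_t(h_t^j(X_t)-\hat h_t^j)\mid\mathcal Z_t]$. This proves (10).

**Step 2: the error.** By (21) and (10),

$$
d\hat S_t^\omega=\pi_t\big(a_t\cdot\omega+\tfrac12Q_t:\nabla\omega\big)dt+\pi_t(K_t^{\star\top}\omega)^\top dI_t .
$$

For the particle,

$$
dL_t^\omega(\bar X)=\big(b_t\cdot\omega+\tfrac12D_t:\nabla\omega\big)dt+\omega^\top k_t\,dI_t+\omega^\top v_t\,d\bar B_t .
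$$

Suppose first that $\omega$ has compact support, so that $G\omega$ is bounded. Stop when $\int_0^t\bar{\mathsf E}[|b_s|+|D_s|]\,ds$ reaches $n$, which is a $\mathcal Z$-stopping time. The stochastic integrands are then square integrable. For such integrands $\zeta$,

$$
\bar{\mathsf E}\int\zeta^\top dI=\int(\bar{\mathsf E}\zeta)^\top dI,\qquad \bar{\mathsf E}\int\zeta^\top d\bar B=0 .
$$

Both identities hold for simple integrands by independence, and they extend by the Itô isometry. Apply $\bar{\mathsf E}$, let $n\to\infty$, and subtract $\hat S^\omega$ to obtain (11).

For the filters (5), the bounds of Appendix B remain integrable after multiplication by a polynomial. The same argument then covers polynomially growing $\omega$. ∎

### D. Proof of Theorems 1 and 2

**Step 1: construction of the gain.** By Lemma 1, $K^\star$ is progressive and smooth in $x$. Every derivative of $p_tK_t^\star$ is bounded by

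$$
C_\epsilon\max_{s\le t}\exp\big(-V_s(x)+\epsilon|x|^2\big).\tag{24}
$$

Taking $\omega=\nabla f$ in (10) shows that $K^\star$ satisfies (3).

If (13) holds, compactness gives $\theta\in(\frac12,1]$ with $V_s\ge\theta V_t$ for all $s\le t\le T$. By (24), $K^\star$ is regular with $\kappa=1-\theta$. In this case take $K=K^\star$.

In general, define

$$
K_t^{0j}=p_t^{-1}\,G^\dagger\big((h_t^j-\hat h_t^j)p_t\big).\tag{25}
$$

This field satisfies (3) and is moderate by Lemma 1. The difference $F=p_t(K_t^{\star j}-K_t^{0j})$ is smooth and divergence-free. If $d=1$, it is constant and vanishes at infinity, so $K^\star=K^0$ is a gain.

If $d\ge2$ and $\mathsf O$ is a ball, introduce the skew-symmetric matrix field

$$
\Omega_{il}(x)=\int_0^1s^{d-2}\big(F_i(sx)x_l-F_l(sx)x_i\big)\,ds .
$$

Since $\nabla\cdot F=0$,

$$
\sum_l\partial_l\Omega_{il}(x)=\int_0^1\frac d{ds}\big(s^{d-1}F_i(sx)\big)\,ds=F_i(x).
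$$

Choose $\chi\in C_c^\infty$ equal to one on $\mathsf O$, and set

$$
K_t^j=K_t^{0j}+p_t^{-1}\nabla\cdot(\chi\Omega).
$$

This field is moderate and equals $K_t^{\star j}$ on $\mathsf O$. It satisfies (3), because skew-symmetry gives $\nabla\cdot\nabla\cdot(\chi\Omega)=0$.

**Step 2: sufficiency.** Since $\bar S_t^\omega$ is $\mathcal Z_t$-measurable,

$$
\mathsf E|\bar S_t^\omega-L_t^\omega(X)|^2=\mathsf E|\hat S_t^\omega-L_t^\omega(X)|^2+\mathsf E|\bar S_t^\omega-\hat S_t^\omega|^2 ,\tag{26}
$$

where $+\infty$ is allowed. Hence (15) implies optimality.

Consider an exact filter that satisfies (17). Exactness gives (15) for $\omega=\nabla f$. For $\omega$ supported in $\mathsf O$, the initial term in (11) vanishes, and (17) says precisely that $\delta(\omega)=\varepsilon(\omega)=0$. By linearity, (15) holds on $\mathcal W$.

If the gain equals $K^\star$ on $\mathsf O$, the filter (5) satisfies (17) by construction. It is exact and admissible by Appendix B. This proves Theorem 2(ii). Taking $v=0$ proves Theorem 1(i) and (ii).

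**Step 3: necessity.** By Steps 1 and 2, the last term of (26) can be made zero for all $t$ and $\omega\in\mathcal W$ at once. Every optimal filter therefore satisfies (15). Taking gradients shows that it is exact, and in particular that $\bar X_0\sim p_0$.

For $\omega$ supported in $\mathsf O$, the continuous semimartingale (11) is identically zero. Its martingale part and its finite variation part vanish separately. Thus $\delta_t(\omega)=\varepsilon_t(\omega)=0$ for almost every time and observation path. Apply this to a countable family that is $C^1$-dense in $C_c^\infty(\mathsf O;\mathbb R^d)$. This gives (17) outside a single null set and proves Theorem 2(i).

**Step 4: uniqueness.** For a feedback filter, the conditional averages in (17) are the feedback fields themselves. Since $p_t>0$, the first equation gives $k=K^\star$ almost everywhere on $\mathsf O$. If $v=(\gamma_1\sigma,\gamma_2k)$, then on $\mathsf O$

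$$
D=(1+\gamma_2^2)K^\star K^{\star\top}+\gamma_1^2Q .
$$

The second equation now identifies $b$ with the drift in (5). This proves Theorem 2(iii) and, with $\gamma_1=\gamma_2=0$, the first assertion of Theorem 1(iii).

Finally, let $\mathsf O=\mathbb R^d$. The particle has a conditional density, so changing its coefficients on null sets does not change its equation. It therefore solves (14), which has a unique solution by Proposition 1. ∎

### E. Proof of Theorem 3

Write $\|\cdot\|_\beta$ for the norm of $L^\beta(p_t)$, and let $\mathcal H=\{f\in H^1_{\rm loc}:\|\nabla f\|_2<\infty\}$.

**Step 1: a Poincaré inequality with loss.** Let $\mathsf n=\mathcal N(0,\Sigma_t)$. For $1\le\beta<\infty$, the Gaussian Poincaré inequality [22, Ch. 2] states that

$$
\inf_{z\in\mathbb R}\|f-z\|_{L^\beta(\mathsf n)}\le C_\beta\|\nabla f\|_{L^\beta(\mathsf n)} .
$$

By Lemma 1(a), the density $d\pi_t/d\mathsf n$ and its reciprocal have bounded moments of every order. Apply the Gaussian inequality at an exponent between $\beta$ and $2$, and use Hölder's inequality on each side. For $f\in\mathcal H$ with $\pi_t$-median zero, this gives

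$$
\|f\|_\beta\le3\inf_z\|f-z\|_\beta\le C_\beta\|\nabla f\|_2,\qquad 1\le\beta<2 .\tag{27}
$$

**Step 2: the Poisson gain.** The space $\nabla\mathcal H$ is closed in $L^2(p_t)$, by the Poincaré inequality on balls. Truncation, cutoff and mollification show that $\nabla C_c^\infty$ is dense in it.

Let $\nabla\phi$ be the orthogonal projection onto $\nabla\mathcal H$ of the field $K_t^{0j}$ in (25), with $\phi$ of median zero. It is progressive, being a limit of Galerkin projections. It solves

$$
\Delta\phi+\nabla\log p_t\cdot\nabla\phi=-(h_t^j-\hat h_t^j),\tag{28}
$$

so $\phi$ is smooth.

For real $n\ge1$, test the projection identity with $\Theta(\phi)\in\mathcal H$, where $\Theta'(z)=\min(|z|,R)^{2n-2}$. Apply Cauchy–Schwarz and let $R\to\infty$ to get

$$
\pi_t\big(|\phi|^{2n-2}|\nabla\phi|^2\big)\le\pi_t\big(|\phi|^{2n-2}|K_t^{0j}|^2\big).
$$

The field $K^0$ has bounded moments of all orders. The right side is therefore bounded if $n=1$, or if $\phi$ has a bounded moment of some order above $2n-2$. In that case, (27) applied to $|\phi|^{n-1}\phi$ bounds all moments of $\phi$ of order below $2n$. Induction over $n=1,\frac32,2,\dots$ shows that $\|\phi\|_\beta\le C_\beta$ for every finite $\beta$.

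On the unit ball around $x$, we have $p_t\ge C^{-1}e^{-C|x|^2}$. The unweighted $L^2$ norm of $\phi$ on that ball is thus at most $C_\beta e^{C|x|^2/\beta}$, for every $\beta\ge2$.

Now apply Caccioppoli's inequality to (28) and its successive derivatives, and then Sobolev embedding. This bounds each derivative of $\phi$ at $x$ by that $L^2$ norm and local norms of $h-\hat h$. The constants are polynomial in finitely many local $C^k$ norms of $\nabla\log p_t$, which is moderate. Since $\beta$ is arbitrary, $\phi$ is moderate. The projections for $j=1,\dots,m$ therefore form a moderate gain $K^{\rm P}$.

**Step 3: optimality and uniqueness.** The FPF with gain $K^{\rm P}$ is exact by Proposition 1. It is unbiased by (11) and (23). Hence it is feasible.

Consider any feasible filter and any $f\in C_c^\infty$. The process $\bar{\mathsf E}f(\bar X_t)-\pi_t(f)$ is a bounded local martingale that vanishes at $T$. It therefore vanishes at all times, so the filter is exact.

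By (11), $\varepsilon_t(\nabla f)=0$ almost everywhere. Since $K^\star$ and $K^{\rm P}$ both satisfy (3), each column of $k_t-K_t^{\rm P}$ is orthogonal to $\nabla\mathcal H$. Thus

$$
\int_0^T\bar{\mathsf E}|k_t|^2\,dt=\int_0^T\pi_t\big(|K_t^{\rm P}|^2\big)dt+\int_0^T\pi_t\big(|k_t-K_t^{\rm P}|^2\big)dt .
$$

The cost is almost surely minimal if and only if $k=K^{\rm P}$ almost everywhere. This determines $D$. Unbiasedness gives $\delta(\omega)=0$ for all test fields, so $b$ is the drift in (5). The filter therefore solves (4) with gain $K^{\rm P}$, and Proposition 1 gives uniqueness. ∎

### F. Computation for the example

Here $G\omega=0$ and the Kalman mean is $m_t=I_t$. The deterministic linear FPF reduces to $\bar X_t=\bar X_0+I_t$, so $\bar S_t^\omega=\int_0^t(MI_s)^\top dI_s$. By (21),

$$
\hat S_t^\omega=\int_0^t\Gamma_s^\top dI_s,\qquad \Gamma_t=\operatorname{cov}\big(L_t^\omega(X),X_t\mid\mathcal Z_t\big).
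$$

Given $\mathcal Z_t$, the signal on $[0,t]$ is Gaussian. The filter error satisfies $d(X-m)=-(X-m)\,dt+dB-dW$. For $s\le t$ it follows that

$$
\operatorname{cov}(X_s,X_t\mid\mathcal Z_t)=e^{-(t-s)}\,\mathrm{Id},\qquad \hat X_s:=\mathsf E[X_s\mid\mathcal Z_t]=I_s+\int_s^te^{-(\tau-s)}dI_\tau .
$$

In particular, $\hat X_s-\partial_s\hat X_s=I_s$.

The functional $L_t^\omega$ is quadratic, and centered Gaussian variables have zero third moments. Only its linearization at $\hat X$ contributes to $\Gamma_t$, so

$$
\Gamma_t=M\int_0^te^{-(t-s)}\big(\hat X_s-\partial_s\hat X_s\big)\,ds=MI_t-M\int_0^te^{-(t-s)}dI_s .
$$

Thus $\mathsf E|MI_t-\Gamma_t|^2=1-e^{-2t}$, and the Itô isometry gives (16).

For the filter (14), $K=K^\star$ everywhere, so $\varepsilon(\omega)=0$. Gaussian decay extends (23) to $\omega=Mx$, so $\delta(\omega)=0$. By the last assertion of Proposition 2, the excess error is zero. ∎
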